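# Equality saturation under a node limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equality saturation is usually run with a limit on the number of E-nodes. We ask what it can compute without exceeding that limit, where size is measured after rebuilding and rules may use auxiliary symbols. A run within $N$ E-nodes has fewer than $2^N$ iterations, and a fixed rule set attains $2^{\Omega(N)}$. Our main result is that, on databases with a successor relation, equality saturation in polynomial size computes exactly the monotone coNP queries. On terms it recognizes exactly the coNP languages. On E-graphs supplied with a list of their E-classes, it computes congruence closure modulo exactly those equational theories whose uniform word problem is in coNP. It follows unconditionally that the Skolem chase cannot simulate equality saturation with polynomial overhead in size. Finally, for a fixed rule set, deciding whether a given unary node limit will be exceeded is PSPACE-complete.

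## 1 Introduction

Equality saturation (EqSat) applies rewrite rules to an E-graph, a data structure that stores many terms together with the equalities known between them [15, 16]. Its main cost is memory. For instance, associativity and commutativity turn a sum of $n$ variables into an E-graph with about $3^n$ E-nodes [12]. Implementations therefore take a *node limit*, and give up when the E-graph outgrows it.

Suciu, Wang, and Zhang [13] gave EqSat a semantics. They identified E-graphs with deterministic reachable tree automata, proved that EqSat computes a universal model, and reduced the Skolem chase to it. They also pointed out that convergence is delicate, because rebuilding can make an E-graph smaller.

In this paper we study this shrinking as a computational resource. EqSat never removes a term or retracts an equality, so one might expect a polynomial bound on its size to imply a polynomial bound on its running time, as it does for Datalog and the Skolem chase. In fact, EqSat can reuse memory.

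**Example 1.** Read $u_1,\dots,u_k\Rightarrow v$ as "if $u_1,\dots,u_k$ are in the E-class of the constant $\top$, put $v$ there too". Such a clause is an ordinary rewrite rule (Section 2.2). Start from the fact $\mathrm{Open}(\mathrm{root},s^m(o))$ and use the clauses

$$
\begin{aligned}
\mathrm{Open}(p,s(h))&\Rightarrow \mathrm{Open}(\mathrm{left}(p),h) & \mathrm{Open}(p,o)&\Rightarrow p\\
\mathrm{Open}(p,s(h)),\ \mathrm{left}(p)&\Rightarrow \mathrm{Open}(\mathrm{right}(p),h) \qquad& \mathrm{left}(p),\ \mathrm{right}(p)&\Rightarrow p.
\end{aligned}
$$

EqSat traverses a binary tree of height $m$ depth first. A finished vertex is merged with $\top$, and rebuilding then identifies its E-nodes with those of the vertices finished earlier. Only the current branch occupies memory. The run has exponentially many iterations and never holds more than $O(m)$ E-nodes.

**Questions about node limits.** How long can EqSat run within a node limit, and what can it compute there? Can one predict whether the limit will be reached? Example 1 suggests that polynomial size might give all of PSPACE. However, a discarded E-class is not erased. It acquires the facts of every other discarded E-class, and the rules keep matching on it. This restricts how the recovered memory can be used.

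**Our contribution.** In Section 3 we prove that an ascending chain of E-graphs with at most $N$ E-nodes has at most $2^N$ members, over any signature. The base 2 is optimal for such chains if the signature may grow with $N$.

Section 4 contains the main result. On ordered databases, fixed rule sets that stay within polynomial size compute exactly the monotone queries in coNP (Theorem 6). The rules that we construct use auxiliary symbols and non-linear patterns, but no negation, deletion or built-in arithmetic. Their size bound holds under every rule schedule. We derive four consequences.

- When the input is a term, polynomial-size EqSat recognizes exactly the languages in coNP (Theorem 8).
- Computing a saturated E-graph of polynomial size is in $\mathrm{FP}^{\mathrm{NP}}$, and is complete for that class for some rule set (Corollary 9).
- When the input E-graph comes with a list of its E-classes, congruence closure modulo a theory is computable in polynomial size exactly when the theory's uniform word problem is in coNP (Theorem 10). Boolean algebra is an example.
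- The reduction in [13] from the Skolem chase to EqSat has no converse with polynomial overhead in size (Corollary 12).

In Section 5 we give one rule set for which it is PSPACE-complete to decide whether a node limit is respected, and which can take $2^{\Omega(N)}$ iterations within $N$ E-nodes. Thus, unless $\mathrm{NP}=\mathrm{PSPACE}$, the equalities that hold partway through a polynomial-size run are harder to predict than those that hold at its end.

Expressive power has been studied closely for the chase. A Skolem chase that terminates on all databases runs in polynomial time [9]. The terminating standard chase is stronger [8], and Bourgaux et al. [3] showed that it expresses every decidable homomorphism-closed query. Their construction explores all branches of a search and retains them, whereas ours must reclaim each branch before opening the next. Our E-class $\top$ resembles the "emergency brake" of [8].

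The closest analogue of our main result is limit Datalog, which has built-in integers and stores only the best bound derived for each tuple. Its positive limit-linear fragment has coNP-complete data complexity, with an upper bound that rests on small countermodels, as ours does [5]. Capture results are known for versions with negation [6]. The hardness of following a particular run has a precedent in local search [11]. We know of no earlier characterization of EqSat in terms of its memory.

## 2 Background

### 2.1 E-graphs and equality saturation

We use the definitions of [13]. Signatures and term rewriting systems (TRSs) are finite. An *E-graph* is a deterministic, reachable bottom-up tree automaton. Its states are *E-classes*. Its transitions $f(c_1,\dots,c_k)\to c$ are *E-nodes*, with *children* $c_1,\dots,c_k$ and *target* $c$. The size $|G|$ is the number of E-nodes. We write $s\approx_G t$ if the terms $s$ and $t$ evaluate to the same E-class.

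We write $G\sqsubseteq H$ if there is a homomorphism from $G$ to $H$. There is at most one, and $\sqsubseteq$ is a partial order up to isomorphism [13, Section 3.1]. If $G\sqsubseteq H$, then $s\approx_G t$ implies $s\approx_H t$.

A *match* of a rule $\mathit{lhs}\to\mathit{rhs}$ is a pair $(\sigma,c)$, where $\sigma$ maps variables to E-classes and $\mathit{lhs}[\sigma]$ evaluates to $c$. *Applying* a set of matches inserts the right-hand sides and rebuilds. The result is the least E-graph above $G$ in which each $\mathit{rhs}[\sigma]$ evaluates to its $c$, with E-classes read through the homomorphism. If $\mathit{rhs}$ is a variable, this merges two E-classes.

A *model* of $\mathcal R,G$ is an E-graph above $G$ that no match of $\mathcal R$ changes. The operator $\mathsf{ICO}_{\mathcal R}$ applies all matches. The least upper bound of the *iterates* $\mathsf{ICO}_{\mathcal R}^{(i)}(G)$ is the least model of $\mathcal R,G$, denoted $\mathrm{EqSat}(\mathcal R,G)$ [13, Section 3.3].

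We say that $\mathcal R$ *stays within* $N$ on $G$ if every iterate has size at most $N$. Size is therefore measured after rebuilding.

To cover other schedules, call a sequence of E-graphs starting at $G$ a *run* if each step applies some set of matches and changes the E-graph. Every member of a run lies below $\mathrm{EqSat}(\mathcal R,G)$, so a finite run that cannot be extended ends there. Applying finitely many matches together has the same result as applying them one at a time. Hence an invariant of all runs from a finite E-graph can be checked on single matches.

### 2.2 Clauses as rewrite rules

We encode conjunction as in [13, Section 4.2]. Let $\top$ denote both a constant and its E-class. A *clause* $u_1,\dots,u_k\Rightarrow v$ abbreviates the rule

$$\wedge(u_1,\wedge(u_2,\dots\wedge(u_k,\top)))\to v .$$

In our constructions the only $\wedge$-node is $\wedge(\top,\top)\to\top$. Once it is present, a clause matches exactly when every $u_i$ evaluates to $\top$, and applying the clause puts $v$ in $\top$.

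Some function symbols are called *predicates*. A *fact* $P(\bar c)$ is an E-node $P(\bar c)\to\top$ whose symbol is a predicate. Unlike in Datalog, the conclusion of a clause may be a variable.

### 2.3 Ordered databases

An *ordered database* $A$ over a schema $\tau$ is a set of $\tau$-tuples over a domain $[n]=\{1,\dots,n\}$. It comes with the *order facts* $\mathrm{first}(1)$, $\mathrm{last}(n)$ and $\mathrm{succ}(i,i+1)$ for $i<n$.

A *query* $Q$ of arity $r\ge0$ assigns to each $A$ a set $Q(A)\subseteq[n]^r$. It is *monotone* if $A\subseteq B$ implies $Q(A)\subseteq Q(B)$ for databases with the same domain. Its complexity is that of deciding $\bar a\in Q(A)$. We use one classical result.

**Theorem 2** ([10]; see also [1, Chapter 17]). *Every polynomial-time query on ordered databases is defined by a Datalog program whose rule bodies may use the order facts and negated $\tau$-atoms.*

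## 3 Convergence under a node limit

The chase with equality-generating dependencies can run forever on instances of bounded size [13]. EqSat cannot, since no E-graph occurs twice in a run. Counting E-graphs gives a bound of $2^{O(N\log N)}$ steps for a fixed signature. The following bound is smaller and does not depend on the signature.

**Theorem 3 (Bounded convergence).** *A strictly ascending chain of E-graphs of size at most $N$ has at most $2^N$ members. In particular, a run whose members have size at most $N$ has fewer than $2^N$ steps.*

*Proof.* Call a sequence of distinct E-classes *constructive* if each is the target of an E-node whose children all occur earlier. Such a sequence can be extended until it lists all E-classes: take a smallest term whose E-class is missing, and append that E-class.

Given a constructive listing $c_1,\dots,c_m$ of $G$, let $e_i$ count the E-nodes whose latest E-class, among children and target, is $c_i$. The *profile* $(e_1,\dots,e_m)$ consists of positive integers with sum $|G|$. Order profiles lexicographically, with proper prefixes first. We claim that if $G\sqsubset H$, then $H$ has a constructive listing with a larger profile.

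Let $\varphi:G\to H$ be the homomorphism, and let $j$ be maximal such that $\varphi$ is injective on $c_1,\dots,c_j$. The sequence $\varphi(c_1),\dots,\varphi(c_j)$ is constructive. Extend it to a listing of $H$, with profile $e'$. The E-nodes lying within $c_1,\dots,c_j$ are mapped injectively, so $e'_i\ge e_i$ for $i\le j$.

Suppose $j<m$. Choose an E-node $\nu$ with target $c_{j+1}$ and children among $c_1,\dots,c_j$. By maximality of $j$, the image $\varphi(\nu)$ lies within $\varphi(c_1),\dots,\varphi(c_j)$. It is not the image of an E-node within $c_1,\dots,c_j$. Such an E-node would have the symbol and children of $\nu$ but a different target, contradicting determinism. Thus $e'_i>e_i$ for some $i\le j$, and $e'>e$.

Suppose $j=m$. Then $e'\ge e$. Equality would make $\varphi$ bijective on E-classes and on E-nodes, hence an isomorphism. This proves the claim.

A strict chain therefore yields a strictly increasing sequence of profiles. The number of sequences of positive integers with sum at most $N$ is $1+\sum_{i=1}^N2^{i-1}=2^N$. ∎

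**Proposition 4.** *For $N\ge8$ there is a strictly ascending chain of at least $2^N/(64N)$ E-graphs of size $N$, over two constants and $O(\log N)$ unary symbols.*

*Proof.* Let $d=\lceil\log_2N\rceil+1$ and $M=N-d-2$. For a sequence $w=(i_1,\dots,i_m)$ over $[d]$ with sum $M$, let $G_w$ have the following $N$ E-nodes:

- the constant $\top$, the loops $f_i(\top)\to\top$ for $i\in[d]$, and $\mathrm{root}\to p_0$;
- for each $j\in[m]$, the E-node $f_{i_j}(p_{j-1})\to p_j$ and the E-nodes $f_i(p_{j-1})\to\top$ for $i<i_j$.

Suppose $w$ precedes $w'$ lexicographically, with first difference at position $j$. Fixing $p_0,\dots,p_{j-1}$ and sending all other E-classes to $\top$ is a non-injective homomorphism, so $G_w\sqsubset G_{w'}$.

The compositions of $M$ correspond to the $2^{M-1}$ ways to cut or not cut at each of $M-1$ places. A part larger than $d$ needs $d$ consecutive uncut places, which happens for a fraction at most $M2^{-d}\le1/2$ of the compositions. So there are at least $2^{M-2}\ge2^N/(64N)$ choices of $w$. ∎

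## 4 The expressive power of polynomial-size equality saturation

We encode an ordered database $A$ as an E-graph $G_A$ with E-classes $\top,1,\dots,n$. Its E-nodes are the constant $\top$, the numerals $o\to1$ and $s(i)\to i+1$ for $i<n$, the order facts, and one fact for each tuple of $A$.

**Definition 5.** Let $\mathcal R$ be a TRS over an extension of this signature, with a distinguished $r$-ary symbol $q$. It *computes $Q$ in polynomial size* if there is a polynomial $\pi$ such that, for every $A$ with domain $[n]$, it stays within $\pi(n)$ on $G_A$ and

$$Q(A)=\{\bar a\in[n]^r\mid q(\bar a)\text{ evaluates to }\top\text{ in }\mathrm{EqSat}(\mathcal R,G_A)\}.$$

**Theorem 6 (Capturing monotone coNP).** *A query on ordered databases is computed in polynomial size by some TRS if and only if it is monotone and in coNP. In that case the TRS can be chosen so that the size bound holds for every run.*

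### 4.1 Reducing equality saturation to coNP

The saturated E-graph is a certificate for every equality that EqSat does not derive.

**Lemma 7 (Small countermodels).** *Fix $\mathcal R$. Given $G$, a unary number $N\ge|\mathrm{EqSat}(\mathcal R,G)|$, and terms $s,t$ presented as DAGs, the question whether $s\approx t$ in $\mathrm{EqSat}(\mathcal R,G)$ is answered by a coNP predicate.*

*Proof.* Since $\mathrm{EqSat}(\mathcal R,G)$ is the least model and has size at most $N$, it equates $s$ and $t$ exactly when every model of size at most $N$ does. For a guessed automaton $H$, we can check determinism, reachability, $G\sqsubseteq H$ and $s\not\approx_Ht$ in polynomial time. We can also check all matches, because $\mathcal R$ is fixed. ∎

This proves the "only if" direction of Theorem 6. By Theorem 3 the saturated E-graph is one of the iterates, so it has polynomial size and $Q$ is in coNP. If $A\subseteq B$, then $G_A\sqsubseteq G_B$, so $\mathrm{EqSat}(\mathcal R,G_B)$ is a model of $\mathcal R,G_A$. Hence $Q$ is monotone.

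### 4.2 Reducing coNP to equality saturation

Let $Q$ be monotone and in coNP. Choose $k\ge1$, at least as large as every arity in $\tau$, and a polynomial-time predicate $V$ such that

$$\bar a\notin Q(A)\iff V(A,\bar a,W)\text{ for some }W\subseteq[n]^k .$$

Rules cannot test that a tuple is absent from $A$. As is usual in monotone complexity [4], we avoid this test by making a superset of $A$ part of the certificate.

Let $m=n^k$, and let $t_1,\dots,t_m$ be the $k$-tuples in lexicographic order. Identify the *letters* $1,\dots,\lambda$ with the subsets of $\tau\cup\{W\}$, ordered lexicographically by characteristic vector. A word $z\in[\lambda]^m$ places its $i$-th letter at $t_i$, and describes two objects:

- the database $B_z$, which contains $P(\bar x)$ iff the letter at $(\bar x,1,\dots,1)$ contains $P$;
- the set $W_z$ of tuples whose letter contains $W$.

Call $z$ a *counterexample* for $(A,\bar a)$ if $A\subseteq B_z$ and $V(B_z,\bar a,W_z)$. Otherwise $z$ *fails* for $(A,\bar a)$. A word that fails still fails when $A$ grows. By monotonicity of $Q$,

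$$\bar a\in Q(A)\iff\text{every word fails for }(A,\bar a).\tag{1}$$

Let $\Pi_0$ be a negation-free Datalog program on the order facts that derives $\mathrm{dom}(x)$ for each element occurring in an order fact. It also defines predicates $\mathrm{First}$, $\mathrm{Last}$ and $\mathrm{Next}$ for the first tuple, last tuple and successor relation of $[n]^k$. We write $\mathrm{dom}(\bar a)$ for $\mathrm{dom}(a_1),\dots,\mathrm{dom}(a_r)$.

Present $z$ by relations $Z_1,\dots,Z_\lambda$, where $Z_b$ holds the tuples with letter $b$. There is a negation-free Datalog program $\Pi$ that derives $\mathrm{Fail}(\bar a)$ exactly when $z$ fails for $(A,\bar a)$. To detect $\neg V(B_z,\bar a,W_z)$, apply Theorem 2 to the schema $Z_1,\dots,Z_\lambda$, and replace $\neg Z_b$ by the union of the other $Z_c$. To detect $A\not\subseteq B_z$, add the clause

$$P(\bar x),\ \mathrm{first}(y),\ Z_b(\bar x,y,\dots,y),\ \mathrm{dom}(\bar a)\Rightarrow\mathrm{Fail}(\bar a)$$

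for every $P\in\tau$ and every letter $b$ that does not contain $P$.

The *local* predicates are the $Z_b$, the predicates defined by $\Pi$, and two new predicates $\mathrm{Open}$ and $\mathrm{Leaf}$. Each takes an extra first argument, which names a vertex of the search tree. The other predicates are *global*. Unary symbols $g_1,\dots,g_\lambda$ name the children of a vertex. The TRS $\mathcal S_Q$ has the following rules, for all letters $b,c$.

- **(S0)** $\top\to\wedge(\top,\top)$, $\ \top\to g_b(\top)$, and the clauses of $\Pi_0$.
- **(S1)** $g_1(\top),\dots,g_\lambda(\top),\ \mathrm{dom}(\bar a),\ \mathrm{First}(\bar x)\Rightarrow\mathrm{Open}(q(\bar a),\bar a,\bar x)$.
- **(S2)** $\mathrm{Open}(p,\bar a,\bar x),\ g_1(p),\dots,g_{b-1}(p)\Rightarrow Z_b(g_b(p),\bar x)$.
- **(S3)** $\mathrm{Open}(p,\bar a,\bar x),\ Z_b(g_b(p),\bar x),\ \mathrm{Next}(\bar x,\bar y)\Rightarrow\mathrm{Open}(g_b(p),\bar a,\bar y)$.
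- **(S4)** $\mathrm{Open}(p,\bar a,\bar x),\ Z_b(g_b(p),\bar x),\ \mathrm{Last}(\bar x)\Rightarrow\mathrm{Leaf}(g_b(p),\bar a)$.
- **(S5)** $Z_c(p,\bar y),\ Z_b(g_b(p),\bar x)\Rightarrow Z_c(g_b(p),\bar y)$.
- **(S6)** The clauses of $\Pi$, with first argument $p$ in every local atom and an added premise $\mathrm{Leaf}(p,\bar u)$, where $p,\bar u$ are fresh variables.
- **(S7)** $\mathrm{Leaf}(p,\bar a),\ \mathrm{Fail}(p,\bar a)\Rightarrow p$.
- **(S8)** $g_1(p),\dots,g_\lambda(p)\Rightarrow p$.

For each $\bar a$, these rules search depth first for a counterexample. A vertex is merged with $\top$ once all words below it have failed. The facts of the finished vertices become mixed on $\top$, but this is harmless. Data flows only from parent to child, and all that a parent learns from a child is that the child has finished. If the search reaches a counterexample, it stops there.

*Proof of Theorem 6, "if" direction.* See Appendix A. ∎

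### 4.3 Terms and equational theories

When the input is a term, the rules can build the order themselves, and monotonicity is no restriction. Let $|t|$ be the number of symbols of $t$, written as a tree. Let $\mathrm{ask}$ and $q$ be symbols outside $\Sigma$.

**Theorem 8 (Term instances).** *For a set $L$ of ground terms over $\Sigma$, the following are equivalent:*

1. *$L$ is in coNP.*
2. *There are a TRS $\mathcal R$ over an extension of $\Sigma$ and a polynomial $\pi$ such that, for every ground $\Sigma$-term $t$, $\mathcal R$ stays within $\pi(|t|)$ on the E-graph of $\mathrm{ask}(t)$, and $t\in L$ iff $\mathrm{ask}(t)\approx q$ in the saturated E-graph.*

The saturated E-graph carries more information than one equality, since it shows where the search stopped.

**Corollary 9.** *For fixed $\mathcal R$, given $G$ and a unary bound $N\ge|\mathrm{EqSat}(\mathcal R,G)|$, the saturated E-graph can be computed in $\mathrm{FP}^{\mathrm{NP}}$. For some $\mathcal R$ that stays within polynomial size on all inputs $\mathrm{ask}(t)$ with $t$ over $\Sigma$, computing it on those inputs is $\mathrm{FP}^{\mathrm{NP}}$-hard under metric reductions.*

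We turn to word problems. Let $E$ be any set of identities over $\Sigma$, and let $G$ be a finite non-empty E-graph over $\Sigma$. Regard the E-classes as new constants and the E-nodes as ground equations. Write $E,G\vdash c=c'$ if these equations and $E$ imply $c=c'$. By the *uniform word problem* of $E$ we mean deciding this relation, given $G,c,c'$. The *congruence closure modulo $E$*, written $G/E$, is obtained by merging all such pairs.

For an enumeration $c_1,\dots,c_n$ of the E-classes, let $G^\sharp$ extend $G$ with the constant $\top$ and the fact $\mathrm{last}(c_n::\dots::c_1::\mathrm{nil})$. Here $::$ and $\mathrm{nil}$ are new list constructors, and each suffix of the list has its own new E-class.

**Theorem 10 (Congruence closure modulo a theory).** *The following are equivalent:*

1. *The uniform word problem of $E$ is in coNP.*
2. *There are a TRS $\mathcal R$ over an extension of $\Sigma$ and a polynomial $\pi$ such that, for every $G$ and every enumeration of its E-classes, $\mathcal R$ stays within $\pi(|G|)$ on $G^\sharp$, and the $\Sigma$-labelled E-nodes of $\mathrm{EqSat}(\mathcal R,G^\sharp)$ form $G/E$.*

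*Proofs of Theorem 8, Corollary 9 and Theorem 10.* See Appendix B. ∎

**Example 11.** Let $E$ be the theory of Boolean algebras, and let $\Sigma$ also contain uninterpreted symbols. To certify $E,G\nvdash c=c'$, guess a quotient E-graph that keeps $c$ and $c'$ apart. For every two of its E-classes, guess a truth assignment that respects the Boolean E-nodes and separates them. These assignments embed the E-classes in a power of $\{0,1\}$, where the remaining symbols can be interpreted. Conversely, any countermodel yields such a certificate, because homomorphisms to $\{0,1\}$ separate the elements of a Boolean algebra.

By Theorem 10, one finite rule set finds all Boolean equivalences between the E-classes of any listed E-graph, using polynomially many E-nodes. It may take exponentially many iterations.

### 4.4 Separating equality saturation from the Skolem chase

**Corollary 12.** *There is a Boolean query on ordered databases, computed by a TRS in polynomial size, with the following property. For every finite set of tuple-generating dependencies that computes it, the largest Skolem chase on a database with domain $[n]$ has at least $2^{n^{\Omega(1)}}$ atoms.*

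*Proof.* Tardos [14] gave a monotone graph property that is decidable in polynomial time and requires monotone circuits of size $2^{n^{\Omega(1)}}$. By Theorem 6, some TRS computes it in polynomial size.

For the lower bound we follow the argument used for Datalog in [2]. Suppose that the dependencies derive a goal atom exactly on the graphs with this property. Let $U$ be their Skolem chase on the database containing all tuples over $[n]$. We may assume that $U$ is finite. The chase of every other database on $[n]$ is a subset of $U$, and so is reached in at most $|U|$ rounds. Only $|U|^{O(1)}$ ground instances of the Skolemized rules have their bodies in $U$. Unfolding the rounds gives a monotone circuit of size $|U|^{O(1)}$ for the property. ∎

## 5 The complexity of the node limit problem

Lemma 7 applies to the last iterate, because that iterate is a model. The earlier iterates need not be models, and they can encode much harder questions.

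**Theorem 13 (Node limit).** *For every TRS $\mathcal R$ the following problem is in PSPACE, and for some TRS $\mathcal R=\mathcal T$ it is PSPACE-complete:*

- *Instance: A finite E-graph $G$, a number $N$ in unary.*
- *Question: Does $\mathcal R$ stay within $N$ on $G$?*

**Theorem 14 (Iteration limit).** *For the same $\mathcal T$, the following problem is PSPACE-complete:*

- *Instance: $G$ and unary $N$, with the promise that $\mathcal T$ stays within $N$ on $G$; terms $s,t$; a number $i$ in binary.*
- *Question: Does $s\approx t$ hold in $\mathsf{ICO}^{(i)}_{\mathcal T}(G)$?*

*Moreover, for all large $N$ there is an input on which $\mathcal T$ stays within $N$ and takes $2^{\Omega(N)}$ iterations.*

We let the traversal of Example 1 carry a Turing machine configuration, which advances one step at each move. A finished vertex is merged with $\top$, where its configuration is mixed with earlier ones. The mixed data spreads along the traversal at one move per iteration. The correct data moves at the same speed and starts ahead, so it is never overtaken.

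A configuration is a set of *wires*. A fact $\mathrm{Step}(u,v,w,x)$ says that wire $x$ is present in the next configuration if $u,v,w$ are present now. Write $\mathrm{In}(p,h,uvw)$ for the three premises $\mathrm{In}(p,h,u),\mathrm{In}(p,h,v),\mathrm{In}(p,h,w)$, and similarly for $\mathrm{Out}$. Write $\mathrm{Step}$ for $\mathrm{Step}(u,v,w,x)$. The TRS $\mathcal T$ has seven clauses.

- **(T1)** $\mathrm{In}(p,h',uvw),\ \mathrm{succ}(h,h'),\ \mathrm{Step}\Rightarrow\mathrm{In}(\mathrm{left}(p),h,x)$.
- **(T2)** $\mathrm{In}(p,h,uvw),\ \mathrm{zero}(h),\ \mathrm{Step}\Rightarrow\mathrm{Out}(p,x)$.
- **(T3)** $\mathrm{Out}(\mathrm{left}(p),uvw),\ \mathrm{In}(p,h',y),\ \mathrm{succ}(h,h'),\ \mathrm{Step}\Rightarrow\mathrm{In}(\mathrm{right}(p),h,x)$.
- **(T4)** $\mathrm{Out}(\mathrm{right}(p),uvw),\ \mathrm{Step}\Rightarrow\mathrm{Out}(p,x)$.
- **(T5)** $\mathrm{Out}(p,x)\Rightarrow p$.
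- **(T6)** $\mathrm{Out}(\mathrm{root},x),\ \mathrm{Acc}(x),\ \mathrm{Pad}(y),\ \mathrm{Pad}(y')\Rightarrow\mathrm{Pair}(y,y')$.
- **(T7)** $\mathrm{root},\ \mathrm{Pad}(y)\Rightarrow y$.

If the machine accepts, (T6) creates many E-nodes one iteration before (T7) collapses them.

*Proofs of Theorems 13 and 14.* See Appendix C. ∎

## 6 Conclusion

Rebuilding lets equality saturation reuse memory. Within $N$ E-nodes the longest runs have $2^{\Theta(N)}$ iterations. On ordered databases, polynomial size captures the monotone coNP queries, while predicting whether a node limit is respected is PSPACE-complete.

Several questions remain open. We do not know whether the list of E-classes can be dropped from Theorem 10; our construction uses it to order the input and to learn its size. We do not know which queries are computable when both the size and the number of iterations are polynomial, and in particular whether they all have polynomial monotone circuits. Finally, our constructions depend on auxiliary symbols and non-linear patterns, and it would be useful to know how much of this power survives without them.

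## A Proof for Theorem 6

We state the invariant so that other rules may supply the database while the search is running. Appendix B needs this.

Fix $n$. Consider an E-graph $H$ with pairwise distinct E-classes of three kinds: $\top$, some *cells* identified with elements of $[n]$, and some *goals*. It may have further E-classes, and E-nodes whose symbols do not occur in $\mathcal S_Q$. Let $A_H$ be its set of $\tau$-facts, viewed as a database on $[n]$. Call $H$ *tidy* if the following hold.

**(I0)** The only possible $\wedge$-node is $\wedge(\top,\top)\to\top$. Every E-node labelled by a predicate of $\mathcal S_Q$ is a fact. The children of $q$-nodes and of global facts are cells. Global facts outside $\tau$ are true in $[n]$. Goals occur only in $q$-nodes, $g_b$-nodes and local facts.

**(I1)** The child of a $g_b$-node is $\top$ or a goal. If it is $\top$, so is the target. If there is any $q$-node or local fact, then all the E-nodes $g_b(\top)\to\top$ are present.

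**(I2)** For each $\bar a$, one of three cases holds: $q(\bar a)$ is undefined; $q(\bar a)=\top$ and all words fail for $(A_H,\bar a)$; or $q(\bar a)$ starts a *path* of goals

$$p_0=q(\bar a),\quad p_1=g_{b_1}(p_0),\quad\dots,\quad p_d=g_{b_d}(p_{d-1}),\qquad d\le m .$$

The paths partition the goals, and each goal is the target of exactly one E-node. For each goal $p_j$ on the path of $\bar a$:

- the letters $b$ with $g_b(p_j)$ defined form an initial segment of $[\lambda]$, which ends at $b_{j+1}$ if $j<d$ and is empty if $j=m$;
- apart from the path edge, each such E-node has target $\top$;
- if $g_b(p_j)=\top$, then all words beginning with $b_1\dots b_jb$ fail for $(A_H,\bar a)$.

**(I3)** The first argument of a local fact is $\top$ or a goal, and its other arguments are cells. The local facts on $p_j$ are among its *intended* facts, which are:

- $Z_{b_i}(p_j,t_i)$ for $i\le j$;
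- $\mathrm{Open}(p_j,\bar a,t_{j+1})$, if $j<m$;
- $\mathrm{Leaf}(p_m,\bar a)$ and the facts that $\Pi$ derives from $A_H$, the full order and the word $b_1\dots b_m$, if $j=m$.

Nothing further is required of the local facts on $\top$. Adding a cell, a true order fact or a $\tau$-fact on cells preserves tidiness, since failure and derivability by $\Pi$ are monotone in $A_H$.

**Lemma 15 (Search).** *Let $H$ be tidy.*

1. *Applying a match of $\mathcal S_Q$ gives a tidy E-graph. Any new E-class is a goal, and the only possible merge of existing E-classes is that of one goal with $\top$.*
2. *$H$ has at most $n^r(m+1)$ goals, and $n^{O(1)}$ E-nodes with symbols of $\mathcal S_Q$. If $q(\bar a)=\top$, then $\bar a\in Q(A_H)$.*
3. *Suppose $H$ is a model of $\mathcal S_Q$ and contains all order facts. If $\bar a\in Q(A_H)$, then $q(\bar a)=\top$. Otherwise the path of $\bar a$ spells the lexicographically least counterexample for $(A_H,\bar a)$.*

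*Proof.* (1) The rules (S0) add loops on $\top$ or true global facts. Rule (S1) requires all the loops $g_b(\top)\to\top$. It either starts a path with $d=0$ or adds a fact on the existing E-class $q(\bar a)$. If that fact is on a goal, it is intended.

In (S2)–(S8), the variable $p$ is bound to $\top$ or to a goal. Suppose it is bound to $\top$. Rules (S2)–(S6) have a local premise, so every $g_b(\top)$ equals $\top$ by (I1). These rules therefore only add a local fact on $\top$. Rules (S7) and (S8) change nothing.

Now suppose $p$ is bound to $p_j$, on the path of $\bar a$.

- *Rule (S2).* By (I3), $j<m$ and $\bar x=t_{j+1}$. If $g_b(p_j)$ is defined, then it is $\top$, or it is $p_{j+1}$ and $b=b_{j+1}$. The new fact is allowed in both cases. If $g_b(p_j)$ is undefined, then $j=d$. Otherwise we would have $b>b_{j+1}$, and one premise would require $p_{j+1}=\top$. So the path grows by one goal, which carries an intended fact.
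- *Rules (S3)–(S5).* A premise ensures that $g_b(p_j)$ is defined. By (I0) and (I3), the conclusion is a fact on $\top$ or an intended fact on $p_{j+1}$.
- *Rule (S6).* The Leaf premise gives $j=m$. Every other premise is an input of $\Pi$ or is derivable by $\Pi$, so the conclusion is intended.
- *Rules (S7) and (S8).* For (S7), we have $j=d=m$, and $b_1\dots b_m$ fails by (I3). For (S8), all children of $p_j$ are $\top$, so $j=d<m$, and all words beginning with $b_1\dots b_d$ fail by (I2). In either case $p_d$ is merged with $\top$. Every E-node with child $p_d$ has target $\top$. So does every E-node with the same symbol and with $\top$ in place of $p_d$. Hence rebuilding merges no other E-classes. The path loses its last goal, and the failures just established give (I2) for the result.

(2) There are at most $n^r$ paths, each with at most $m+1$ goals. The children of an E-node with a symbol of $\mathcal S_Q$ are among $\top$, the cells and the goals. Since the signature is fixed, determinism gives the polynomial bound. The last claim follows from (I2) and equation (1).

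(3) By (S0) and (S1), $q(\bar a)$ is defined and $\mathrm{Open}(q(\bar a),\bar a,t_1)$ holds. Suppose $q(\bar a)\ne\top$, and consider its path. By induction on $j$, rules (S2)–(S5) give $p_j$ all its intended $Z$, Open and Leaf facts.

Suppose $d<m$. By induction on $b$, rule (S2) makes each $g_b(p_d)$ defined, and each equals $\top$ by (I2). Then (S8) forces $p_d=\top$, a contradiction. So $d=m$.

If $b_1\dots b_m$ failed, (S6) and (S7) would force $p_m=\top$. Hence this word is a counterexample, and $\bar a\notin Q(A_H)$. Every lexicographically smaller word fails by (I2). Together with part (2), this proves both claims. ∎

*Proof of Theorem 6, "if" direction.* The E-graph $G_A$ is tidy and contains all order facts, and $\mathcal S_Q$ adds no $\tau$-facts. By Lemma 15(1) and (2), every member of every run is tidy and has polynomial size. By Theorem 3 every run is finite, so $\mathrm{EqSat}(\mathcal S_Q,G_A)$ is tidy. By Lemma 15(2) and (3), it satisfies $q(\bar a)=\top$ exactly for $\bar a\in Q(A)$. ∎

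## B Proofs for terms and equational theories

### B.1 Proof for Theorem 8

Statement 2 implies statement 1 by Theorem 3 and Lemma 7.

For the converse, let $\tau$ have a unary predicate $P_f$ for each $f\in\Sigma\cup\{\#\}$. Let the Boolean query $Q$ hold on $A$ if some element satisfies two of these predicates, or if $A$ spells $w\#$, where $w$ is the preorder word of a term in $L$. This query is in coNP. It is monotone, because adding a tuple to a database that spells a word gives some element two labels.

Let $\mathcal R$ consist of $\mathcal S_Q$, the rule $\mathrm{ask}(x)\to\top$, and the following clauses, for each $f\in\Sigma$ of arity $e$:

$$
\begin{aligned}
\mathrm{ask}(x)&\Rightarrow\mathrm{Todo}(x::\mathrm{nil},o)\\
\mathrm{Todo}(f(x_1,\dots,x_e)::y,i)&\Rightarrow\mathrm{Todo}(x_1::\dots::x_e::y,s(i))\\
\mathrm{Todo}(f(x_1,\dots,x_e)::y,i)&\Rightarrow P_f(i)\\
\mathrm{Todo}(y,o)&\Rightarrow\mathrm{first}(o)\\
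\mathrm{Todo}(y,s(i))&\Rightarrow\mathrm{succ}(i,s(i))\\
\mathrm{Todo}(\mathrm{nil},i)&\Rightarrow\mathrm{last}(i)\\
\mathrm{Todo}(\mathrm{nil},i)&\Rightarrow P_\#(i).
\end{aligned}
$$

Initially only $\mathrm{ask}(x)\to\top$ matches. After it is applied, the E-graph is tidy for $n=|t|+1$. The cells will be the numerals $o,s(o),\dots$, created as the run proceeds.

By induction along any run, the E-graph stays tidy, and each E-class of a subterm of $t$, a list or a numeral represents a single term. Indeed, $\mathcal S_Q$ preserves these properties by Lemma 15(1), and the new clauses merge no existing E-classes. The Todo facts are therefore stages of the preorder traversal of $t$, of which there are $|t|+1$. It follows that the new clauses add $O(|t|)$ E-nodes, and that the order facts they add are true.

Thus every run has polynomial size and is finite. The saturated E-graph contains all order facts, and its $\tau$-facts spell the preorder word of $t$ followed by $\#$. By Lemma 15, $q$ lies in $\top$, the E-class of $\mathrm{ask}(t)$, exactly when $t\in L$. ∎

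### B.2 Proof for Corollary 9

For the upper bound, maintain a representative term for each E-class found so far, in one shared DAG. For each symbol $f$ and each tuple $\bar u$ of representatives, use Lemma 7 to ask whether $f(\bar u)\approx f(\bar u)$, that is, whether the term is represented. If so, ask whether it is equivalent to an existing representative, and otherwise make it a new one. Record the E-node. There are at most $N$ representatives, so polynomially many queries suffice. By reachability, this finds the whole E-graph.

For hardness, apply Appendix B.1 to the unsatisfiable propositional formulas, encoded as terms. Choose $V$ so that, on a database spelling a formula, the witnesses $W$ are its satisfying assignments padded with zeros. Let $A$ spell a satisfiable formula. Every counterexample $z$ has $B_z=A$, since $Q$ holds on all proper supersets of $A$. The constraints on the $\tau$-bits and on the $W$-bits of $z$ are thus independent, and the least counterexample has the least possible $W_z$.

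By Lemma 15(3), the saturated E-graph displays the lexicographically least satisfying assignment, or shows that there is none. Computing this is $\mathrm{FP}^{\mathrm{NP}}$-complete under metric reductions. Krentel [7] proves this for the greatest assignment, and negating the variables exchanges the two problems. ∎

### B.3 Proof for Theorem 10

Statement 2 implies statement 1 by Theorem 3 and Lemma 7, applied to DAG representatives of $c$ and $c'$.

For the converse, let $\tau$ have a predicate $P_f$ of arity $e+1$ for each $f\in\Sigma$ of arity $e$. Read a tuple $P_f(\bar x,y)$ as a transition $f(\bar x)\to y$, so that a database $A$ is a tree automaton. Let $Q(A)$ consist of the pairs of reachable states whose equality follows from $E$ and the transitions between reachable states.

The query $Q$ is monotone. It is in coNP, because rebuilding turns the reachable part of $A$ into an E-graph with the same equational consequences in polynomial time.

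In $G^\sharp$, take cell $i$ to be the E-class of the list $c_i::\dots::c_1::\mathrm{nil}$. Let $\mathcal R$ consist of $\mathcal S_Q$ and the following rules, for each $f\in\Sigma$ of arity $e$, with $\bar x=x_1,\dots,x_e$.

- **(E1)** $\mathrm{dom}(x::x'::y)\Rightarrow\mathrm{succ}(x'::y,\ x::x'::y)$.
- **(E2)** $\mathrm{dom}(x::\mathrm{nil})\Rightarrow\mathrm{first}(x::\mathrm{nil})$.
- **(E3)** $\mathrm{dom}(x_1::y_1),\dots,\mathrm{dom}(x_e::y_e),\ \mathrm{dom}(f(\bar x)::y)\Rightarrow P_f(x_1::y_1,\dots,x_e::y_e,\ f(\bar x)::y)$.
- **(E4)** $f(\bar x)\to\mathrm{when}(f(\bar x),\top)$.
- **(E5)** $\mathrm{when}(x,\ q(x::y,\ x'::y'))\to x'$.

We claim that every member $H$ of a run has three properties:

- $H$ is tidy, and its $::$-nodes are the images of those of $G^\sharp$.
- Its $\Sigma$-labelled E-nodes form a quotient of $G$ that merges $c_i$ and $c_j$ only if $E,G\vdash c_i=c_j$. Each when-node has the form $\mathrm{when}(c,\top)\to c$ for an E-class $c$ of this quotient.
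- Each fact $P_f(i_1,\dots,i_e,i)$ satisfies $E,G\vdash f(c_{i_1},\dots,c_{i_e})=c_i$.

They hold in $G^\sharp$, and $\mathcal S_Q$ preserves them by Lemma 15(1). Rules (E1) and (E2) add true order facts. Rule (E3) copies an E-node of the quotient into a fact, and (E4) adds a when-node of the stated form. These four rules create no E-classes.

Rule (E5) matches only when $q(i,j)=\top$, with $x$ and $x'$ bound to the images of $c_i$ and $c_j$. Lemma 15(2) gives $(i,j)\in Q(A_H)$, so $E,G\vdash c_i=c_j$ by the third property. This merge is therefore justified, and so are the merges that congruence then forces among the $\Sigma$-classes. The when-nodes force no additional merges. Cells are never merged, since their $::$-nodes have pairwise distinct second children. This proves the claim.

Every run consequently has polynomial size and is finite. In the saturated E-graph, (E1), (E2) and $\Pi_0$ have produced all order facts, and (E3) has copied every E-node of $G$. So all cells are reachable in $A_H$, and $E,G\vdash c_i=c_j$ implies $(i,j)\in Q(A_H)$. By Lemma 15(3), $q(i,j)=\top$, and then (E4) and (E5) merge $c_i$ with $c_j$. The quotient is therefore $G/E$. ∎

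## C Proof for the node limit theorems

**Upper bounds.** For fixed $\mathcal R$, the next iterate is computable in time polynomial in the size of the current one. Compute the iterates one at a time, stopping at a fixpoint or when the size exceeds $N$. This takes polynomial space, and it ends by Theorem 3. For Theorem 14, also keep a binary counter.

**The machine.** Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. Let halting configurations repeat forever, and let the machine accept by halting in a designated state on a blank first cell. Given an input, choose a polynomially bounded $m$ such that the machine halts within $2^m$ steps.

A wire is a pair of a tape position and a possible content. The content is a tape symbol, together with the state if the head is there. Number the wires $1,\dots,K$, and let $X_j\ne\emptyset$ be the set of wires describing configuration $j$. The next content of a position is determined by its own content and those of its two neighbours. So we can compute in polynomial time a relation Step such that

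$$X_{j+1}=\{x\mid \mathrm{Step}(u,v,w,x)\text{ for some }u,v,w\in X_j\}.$$

At the ends of the tape, $v$ stands in for the missing neighbour. There is a wire $\alpha$ such that, for all $j\ge2^m$, we have $\alpha\in X_j$ iff the machine accepts.

**The E-graph.** The input $G$ has the following E-classes and E-nodes:

- the E-class $\top$, with its constant and loops for $\wedge$, left and right;
- an E-class for the constant root;
- numerals $0,\dots,\max(m,K)$, generated by a constant and a unary symbol;
- $M$ *padding* E-classes, generated by another constant and unary symbol, where $M$ is chosen below;
- the facts $\mathrm{zero}(0)$, $\mathrm{succ}(h,h+1)$ for $h<m$, the Step facts, $\mathrm{Acc}(\alpha)$, $\mathrm{Pad}(y)$ for each padding E-class $y$, and $\mathrm{In}(\mathrm{root},m,x)$ for $x\in X_0$.

Let $G_j=\mathsf{ICO}^{(j)}_{\mathcal T}(G)$. A depth-first traversal of the complete binary tree of height $m$ enters and leaves each vertex once. Number these *events* $0,\dots,T$, where $T=2^{m+2}-3\ge2^m$. Name the vertices by terms over root, left and right. A vertex is *live at time $j$* if it is entered at an event $\le j$ and left at an event $\ge j$. The live vertices form a path from the root.

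**Lemma 16.** *For $0\le j\le T$, the following hold in $G_j$.*

1. *The E-classes are $\top$, the numerals, the padding E-classes and the live vertices, all distinct. A vertex left before event $j$ evaluates to $\top$. A vertex not yet entered is not represented, and a live leaf is the child of no left- or right-node. There are no Pair facts.*
2. *A live vertex has at least one In fact, and all its In facts carry its true height. It has Out facts only if event $j$ leaves it.*
3. *If event $j$ enters a vertex, the wires in its In facts are exactly $X_j$. If event $j$ leaves a vertex, the wires in its Out facts are exactly $X_j$.*

*Proof.* The claims hold for $j=0$. Assume them for some $j<T$, and consider all matches in $G_j$. The root is live and has no Out fact, so (T6) and (T7) do not match. A match with $p=\top$ can only add a fact on $\top$, because of the loops for left and right. Now let $p$ be a live vertex.

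- *Rule (T1).* Here $p$ is not a leaf. If event $j$ enters $p$, these matches create its left child with exactly the wires $X_{j+1}$. Otherwise the left child has already been entered. The matches then add In facts of the correct height to that child, or to $\top$.
- *Rule (T2).* Here $p$ is a leaf, so event $j$ enters or leaves it. In the first case $p$ receives Out facts for exactly $X_{j+1}$. In the second case (T5) merges $p$ with $\top$ in this iteration.
- *Rule (T3).* If the left child is live, then event $j$ leaves it, by (2). These matches then create the right child with exactly the wires $X_{j+1}$. If the left child is $\top$, then the right child has already been entered. The matches then add In facts of the correct height to that child, or to $\top$.
- *Rule (T4).* If the right child is live, then event $j$ leaves it, and $p$ receives Out facts for exactly $X_{j+1}$. If the right child is $\top$, then event $j$ must leave $p$, since $p$ is still live. In that case (T5) merges $p$ with $\top$ in this iteration.
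- *Rule (T5).* This rule matches $p$ exactly when event $j$ leaves $p$. All E-nodes with child $p$ then have target $\top$, as do their counterparts with child $\top$. So merging $p$ with $\top$ forces no further merge.

Whichever kind of event $j$ is, exactly one of the first cases of (T1)–(T4) occurs. It produces the facts for event $j+1$, with wires $X_{j+1}$. No fact for that event exists in $G_j$, and no other case adds one. This proves (1)–(3) for $j+1$. ∎

**The end of the run.** In $G_T$, the Out facts of the root carry exactly $X_T$. Rule (T7) does not yet match, and (T6) matches iff the machine accepts. Hence the padding E-classes are still distinct in $G_{T+1}$, which has $M^2$ Pair facts if the machine accepts and none otherwise.

By (T5), the root equals $\top$ in $G_{T+1}$. So (T7) merges all padding E-classes with $\top$ in $G_{T+2}$, and from then on there is at most one Pair fact. Since no vertex is live after time $T$, rules (T1)–(T5) can only add facts on $\top$ in these later iterations.

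**Counting E-nodes.** Apart from Pair facts and images of E-nodes of $G$, any iterate contains at most:

- $2(m+1)$ left- and right-nodes on live vertices;
- $(m+1)K$ In facts on live vertices, and as many on $\top$;
- $2K$ Out facts.

Put $N=|G|+2(m+2)(K+1)$, which leaves room for all of these and one Pair fact. Then $N=N_0+2M$, where $N_0$ does not depend on $M$. Choose $M=N_0+3$, so that $M^2\ge3M>N$.

*Proof of Theorem 13.* If the machine rejects, every iterate has size at most $N$. If it accepts, then $|G_{T+1}|\ge M^2>N$. Both $G$ and unary $N$ are computable in polynomial time, and PSPACE is closed under complement. ∎

*Proof of Theorem 14.* In both cases $\mathcal T$ stays within $N+M^2$ on $G$. By Lemma 16, $\mathrm{Out}(\mathrm{root},\alpha)\approx\top$ holds in $G_T$ iff the machine accepts. This proves hardness.

For the last claim, take one wire, $X_0=\{1\}$, the single fact $\mathrm{Step}(1,1,1,1)$, and no padding. Lemma 16 uses only the recurrence for $X_j$ and the fact that these sets are non-empty, so it still applies. Every iterate has size $O(m)$, and $\mathrm{root}\approx\top$ first holds in iterate $T+1=2^{m+2}-2$. ∎
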